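# Causal Strength along Chains: Representation Theorems without Multiplicativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sprenger characterized the difference measure of causal strength for binary variables by postulating that strengths multiply along a chain. This paper replaces that postulate by Compositionality: the strength of a chain is *some* function of the strengths of its links. First, I determine all real-valued compositional measures for $n$-valued variables that are continuous functions of the interventional probabilities. The non-constant ones are rescalings of a signed or unsigned determinant, with a possible threshold. Sprenger's theorem is a corollary. Second, I classify such measures when they consist of fewer than $(n-1)^2$ numbers. Third, I classify the continuous real-valued compositional measures that may also depend on positive base rates, assuming neutrality and transitivity. Finally, I prove that on arbitrary links between real-valued variables, every compositional measure that consists of finitely many numbers and is continuous under mixing is constant.

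**Contents**

1. Introduction
2. The Framework: Links and Chains
3. The Representation Theorems
4. Application: Surrogate Endpoints in Medicine
5. Discussion

A. Proofs of the Theorems

## 1 Introduction

Causal knowledge usually arrives in pieces. One study shows that a drug changes a biomarker, and another that the marker affects recovery. If each study reports a causal strength, we would like to infer from the two reports how strongly the drug affects recovery.

Whether we can do so depends on the measure. In Table 1, each of two drugs doubles the probability of a favorable marker X. The marker in turn doubles the probability of recovery E, from 0.2 to 0.4. Every link has relative risk 2, yet the chains have different relative risks.

| | X if treated | X if untreated | E if treated | E if untreated | Relative risk of chain |
|---|---|---|---|---|---|
| Drug 1 | 0.2 | 0.1 | 0.24 | 0.22 | 12/11 |
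| Drug 2 | 0.8 | 0.4 | 0.36 | 0.28 | 9/7 |

Table 1: Equal relative risks on the links, unequal relative risks on the chains.

The difference measure (Eells, 1991; Fitelson and Hitchcock, 2011),

$$\eta_d(\mathrm C,\mathrm E)=p(\mathrm E|do(\mathrm C))-p(\mathrm E|do(\neg\mathrm C)),$$

has no such defect, since its value on a chain is the product of its values on the links. The central result of Sprenger (2016, Theorem 3; see also Sprenger, 2018) is a converse. Every measure satisfying his conditions of Formality, Difference-Making and Multiplicativity on Single Paths is ordinally equivalent to $\eta_d$.

That theorem has three limitations. It prescribes multiplication, so an opponent may simply propose another rule. It concerns binary variables, and Sprenger (2016, Section 5) lists categorical and real-valued variables as his first open problem. And through Difference-Making, it excludes all dependence on base rates. I address all three. In particular, I show that the rule for combining strengths need not be assumed, because its mere existence determines its form.

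Several ingredients have a history. Good (1961) already used chains to constrain measures of causal strength. The logarithm of the determinant is a standard additive distance in phylogenetics (Barry and Hartigan, 1987; Lake, 1994; Steel, 1994), and Gronau et al. (2009) characterize additive distances for substitution models. There, additivity is a premise. Kong (2024) uses the determinant as a measure of information. The closest recent uniqueness result I know is due to Chen et al. (2026), who single out the Gram determinant among reliability scores by requiring that rankings be invariant under a change of experiment. Compositionality constrains only ties. It therefore applies to vector-valued measures too, and it admits solutions that are not rescaled determinants.

The method of attaching an ideal of a Lie algebra to a semigroup congruence comes from Hofmann and Ruppert (1988); I prove the version needed here directly. Mal'cev (1953) described the congruences of full matrix semigroups by means of ideals and normal subgroups. Multiplication with a threshold is familiar from semigroups on an interval (Mostert and Shields, 1957). To my knowledge, the classifications below are new.

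Section 2 fixes the framework and Section 3 states the results. Section 4 applies them to clinical trials, and Section 5 takes stock. All proofs are in the appendix.

## 2 The Framework: Links and Chains

I work with causal Bayes nets (Pearl, 2000). Until Section 3.5, all variables take values in $\{1,\dots,n\}$, for a fixed $n\ge2$. The **link** from $C$ to $E$ is described by the matrix

$$P_{ij}=p(E=j\,|\,do(C=i)).$$

The possible links form the set $\mathcal S_n$ of $n\times n$ stochastic matrices. If $C\to X\to E$ is a single path with links $P$ and $Q$, then the link from $C$ to $E$ is $PQ$. If $C$ has the distribution (or **base rate**) $\pi$, written as a row vector, then on this path $X$ has the distribution $\pi P$.

A link is **idle** if its rows are equal, so that it does not matter how we intervene on the cause. The **contrast matrix**

$$\Delta(P)=(P_{ij}-P_{nj})_{i,j<n}$$

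collects the $(n-1)^2$ risk differences relative to the last value of $C$. It represents the map $v\mapsto vP$ on vectors with zero sum, in the basis $e_i-e_n$. Therefore

$$\Delta(PQ)=\Delta(P)\Delta(Q),\qquad \det\Delta(P)=\det P .$$

For $n=2$ we have $\det P=\eta_d$. In general, $|\det P|$ is the share, by volume, of the distributions of $E$ that can be produced by randomized interventions on $C$. It equals 1 exactly for permutation matrices, which I identify with the elements of the symmetric group $\mathrm{Sym}(n)$. The even permutations form the subgroup $\mathrm{Alt}(n)$.

## 3 The Representation Theorems

### 3.1 General Adequacy Conditions

The first two conditions say what causal strength may depend on. For $n=2$, the first is Sprenger's.

**Formality** The strength of a link is a continuous function $\eta(\pi,P)$ of the base rate of the cause and the matrix of the link.

**Mechanism Formality** The strength of a link is a continuous function $\eta(P)$ of its matrix alone.

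The main condition says that the strengths of the links contain all we need to know about the strength of a chain.

**Compositionality** There is a function $F$ such that on every single path $C\to X\to E$,

$$\eta(C,E)=F\big(\eta(C,X),\eta(X,E)\big).$$

Nothing is assumed about $F$. Sprenger's **Multiplicativity** is the case $F(a,b)=ab$. Unlike Multiplicativity, Compositionality survives every strictly monotone change of scale.

Two qualitative conditions will be used in places.

**Neutrality** All idle links have the same strength.

**Transitivity** If neither link of a two-link chain has the strength of an idle link, then the chain does not have it either.

### 3.2 Compositionality and the Determinant Measure

For $0\le t<1$, write

$$[d]_t=\operatorname{sgn}(d)\max(|d|-t,0).$$

This operation treats all values up to the threshold $t$ as negligible.

**Theorem 1 (Representation Theorem for the Determinant)** *Let $n\ge2$. A non-constant real-valued measure satisfies Mechanism Formality and Compositionality if and only if it has one of the two forms*

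$$\eta(P)=\psi\big([\det P]_t\big),\qquad \eta(P)=\psi\big([\,|\det P|\,]_t\big),$$

*where $0\le t<1$ and $\psi$ is continuous and strictly monotone. It satisfies Transitivity if and only if $t=0$. The same holds for measures defined only on matrices with positive entries.*

No monotonicity, symmetry or neutrality is assumed. The last sentence brings the relative risk and the odds ratio within the scope of the theorem, although they are undefined at some extreme probabilities. Continuity cannot be dropped, since any injective coding of matrices by real numbers is compositional.

To recover Sprenger's theorem, let $n=2$, $x=p(\mathrm E|do(\mathrm C))$ and $y=p(\mathrm E|do(\neg\mathrm C))$. His **Difference-Making** requires that causes of the same effect in the same model be ranked by a continuous function $g(x,y)$, which is non-decreasing in $x$, non-increasing in $y$, and constant in neither.

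**Corollary 1 (Representation Theorem for $\eta_d$)** *A real-valued measure for binary variables satisfies Formality, Difference-Making and Compositionality if and only if $\eta=\psi([\eta_d]_t)$, with $0\le t<1$ and $\psi$ continuous and strictly increasing. Such a measure is ordinally equivalent to $\eta_d$ if and only if it satisfies Transitivity. It satisfies Multiplicativity if and only if $\eta=\operatorname{sgn}(\eta_d)|\eta_d|^\alpha$ for some $\alpha>0$.*

As far as rankings are concerned, then, choosing multiplication over other rules does nothing except remove the threshold.

### 3.3 Measures That Report Several Numbers

For $n\ge3$, the determinant has a drawback. It vanishes whenever two values of the cause have the same consequences, even if a third value makes a large difference. One might hope to repair this by reporting a few additional numbers. So let $\eta$ take values in $\mathbb R^k$.

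One further feature of a link turns out to matter. Call a permutation matrix $\sigma$ a **matching** of an invertible $P\in\mathcal S_n$ if some path in $\mathcal S_n$ leads from $P$ to $\sigma$ without $|\det|$ ever falling below $|\det P|$. A matching pairs the values of the cause with those of the effect.

**Proposition 1 (Matchings)** *If $|\det P|>1/4$, then $P$ has exactly one matching, and this matching is a locally constant function of $P$. If $0<|\det P|\le1/4$, its matchings are all the permutations that have the sign of $\det P$.*

The constant $1/4$ does not depend on $n$, and for $n\ge3$ it is exactly where uniqueness fails.

Now choose $t\in[0,1]$ and, for $t<r\le1$, normal subgroups $N_r$ of $\mathrm{Sym}(n)$ such that

$$N_r=\bigcap_{t<s<r}N_s,\qquad\text{and}\qquad N_r\supseteq\mathrm{Alt}(n)\ \text{ if } r\le 1/4. \tag{1}$$

Say that $\eta$ is of **determinant type**, with these data, if $\eta(P)=\eta(Q)$ holds in exactly two situations:

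- $|\det P|\le t$ and $|\det Q|\le t$;
- $|\det P|=|\det Q|=r>t$, and the matchings of $P$ and $Q$ agree modulo $N_r$.

By Proposition 1 and (1), it does not matter which matchings are used.

**Theorem 2 (The Dimension Gap)** *Let $\eta:\mathcal S_n\to\mathbb R^k$ satisfy Mechanism Formality and Compositionality. Then one of the following holds.*

*(a) $\eta$ is injective on a neighborhood of the identity matrix $I$, and $k\ge n(n-1)$.*

*(b) $n\ge3$, $\eta(P)$ is a function of $\Delta(P)$, it determines $\Delta(P)$ on a neighborhood of $I$, and $k\ge(n-1)^2$.*

*(c) $\eta$ is of determinant type.*

*Conversely, every choice of data satisfying (1) is realized by a continuous compositional measure with $k=2$.*

The bounds in (a) and (b) are attained by $P$ and $\Delta(P)$. Below $(n-1)^2$ numbers, a continuous compositional measure can record nothing except the determinant and a matching. For variables with ten values, eighty numbers can say no more than two, whereas eighty-one can report every risk difference. For $n\ge 3$, the drawback of the determinant thus cannot be repaired with fewer than $(n-1)^2$ numbers.

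### 3.4 Dependence on Base Rates

I now return to real-valued measures and weaken Mechanism Formality to Formality.

**Theorem 3 (Representation Theorem with Base Rates)** *Let $n\ge2$, and let $\eta$ be a non-constant real-valued measure on the pairs $(\pi,P)$ for which $\pi$ and $\pi P$ have positive entries. Then $\eta$ satisfies Formality, Compositionality, Neutrality and Transitivity if and only if $\eta=\psi(\eta_h)$ or $\eta=\psi(|\eta_h|)$, where*

$$\eta_h(\pi,P)=\frac{h(\pi)}{h(\pi P)}\,\det P,$$

*$h$ is positive and continuous, and $\psi$ is continuous and strictly monotone.*

Base rates can therefore enter only by fixing a unit $h$ for each variable. For binary variables without confounding, three choices give familiar quantities:

| $h(p,1-p)$ | $\eta_h$ |
|---|---|
| $1$ | the difference measure $\eta_d$ |
| $\sqrt{p(1-p)}$ | the correlation coefficient of $C$ and $E$ |
| $p(1-p)$ | $p(\mathrm C\mid\mathrm E)-p(\mathrm C\mid\neg\mathrm E)$ |

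Table 2: Three members of the family in Theorem 3.

Both qualitative conditions are needed. Without Transitivity there are the threshold measures of Theorem 1. Without Neutrality there is $h(\pi)/h(\pi P)$ by itself.

### 3.5 Variables of Different Sizes and Real-Valued Variables

A link from an $a$-valued to a $b$-valued variable is an $a\times b$ stochastic matrix. Its contrast matrix is $(P_{ij}-P_{aj})_{i<a,\,j<b}$, and contrast matrices still multiply along chains. A link between real-valued variables is a Markov kernel from $\mathbb R$ to $\mathbb R$.

**Theorem 4 (Limits of Compositionality)**

*(i) Fix a set of sizes, all at least 2, that includes 2. For all $a,b$ in this set, let $\eta_{a,b}$ map the $a\times b$ stochastic matrices continuously into $\mathbb R^{k(a,b)}$. Suppose Compositionality holds, with $F$ allowed to depend on the three sizes. If $\eta_{2,2}$ is non-constant, then $k(a,b)\ge(a-1)(b-1)$ for all $a,b$. Contrast matrices attain all these bounds at once.*

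*(ii) Let $\eta$ map the set of all Markov kernels from $\mathbb R$ to $\mathbb R$ into $\mathbb R^k$. If $\eta$ is compositional, and continuous in the weights of every finite mixture of kernels, then $\eta$ is constant.*

## 4 Application: Surrogate Endpoints in Medicine

Trials often measure the effect of a treatment on a surrogate, such as a biomarker, and rely on other studies for the effect of the surrogate on the outcome. Assume the favorable case in which the surrogate mediates the entire effect.

If all three variables are binary, Theorem 1 tells us which single number to report. A continuous compositional function of the two risks that distinguishes perfect causation from perfect prevention is a rescaling of the absolute risk reduction, possibly with a threshold. The failure in Table 1 is thus shared by every other continuous measure that draws this distinction.

Now let the marker have three levels, with recovery probabilities $0.2$, $0.7$ and $0.8$. Its distribution in untreated patients is $(0.4,0.4,0.2)$. One drug changes this to $(0.2,0.6,0.2)$, another to $(0.4,0.2,0.4)$. Both raise the mean level by $0.2$, but their effects on recovery are $0.10$ and $0.02$.

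Theorem 4(i) shows that no cleverer index avoids the problem. A continuous compositional reporting system that is non-trivial on binary links needs at least two numbers for the link from the drug to this marker. It also needs at least two for the link from the marker to recovery.

## 5 Discussion

For binary variables, the case for the difference measure is stronger than Sprenger's theorem suggests. Given his other conditions, it suffices that the links determine the strength of a chain and that Transitivity hold.

For larger variables, the results delimit what any such argument can achieve. With a fixed number of values, the determinant takes over the role of the difference. Once binary and larger variables are mixed, no single continuous number that is non-trivial on binary links can be compositional. For unrestricted real-valued links, no finite list of numbers will do.

Three questions remain open. First, in cases (a) and (b) of Theorem 2, I have determined exactly which links are tied only near the identity. Second, I have not classified the measures that have both a threshold and a dependence on base rates. Third, restricted classes of real-valued links escape Theorem 4(ii), as the slopes of linear equations show. It would be useful to know which classes admit a compositional measure with finitely many components.

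## A Proofs of the Theorems

I use the following standard facts. A non-empty open subset of $\mathbb R^d$ has no continuous injection into $\mathbb R^k$ if $k<d$ (invariance of domain). The Lie algebra $\mathfrak{sl}_m(\mathbb R)$ is simple for $m\ge2$. The group of real $m\times m$ matrices with positive determinant is connected, and its commutator subgroup is $SL_m(\mathbb R)$.

Throughout, $m=n-1$, $V$ is the space of row vectors with zero sum, $u$ is the uniform distribution, and $\mathcal S^\circ$ is the set of matrices in $\mathcal S_n$ with positive entries.

**Proof of Proposition 1:** Let $\epsilon$ be the sign of $\det P$. The function $\epsilon\det$ is affine in each row. Move the rows, one after another, along segments to unit vectors at which this function is largest. It never decreases on the way. We end at an invertible stochastic matrix with entries 0 and 1, that is, a permutation matrix. So a matching exists. Every matching has sign $\epsilon$, since the determinant does not vanish on the path.

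If $c$ is a 3-cycle, then

$$\det\big((1-s)I+sc\big)=(1-s)^3+s^3\ge1/4\qquad(0\le s\le1).$$

Multiplying by $\sigma$ gives a path from $\sigma$ to $\sigma c$ on which $|\det|\ge1/4$. The 3-cycles generate $\mathrm{Alt}(n)$, which proves the claim for $0<|\det P|\le1/4$.

The set $\Omega=\{P\in\mathcal S_n:|\det P|>1/4\}$ is relatively open in a convex set, so its path components are relatively open. It remains to show that two permutation matrices joined by a path $\gamma:[0,1]\to\Omega$ are equal. Let $\epsilon$ now be the sign of the determinant on $\gamma$.

We first simplify the path. Fix a row $i$, and let $f(s,v)$ be $\epsilon$ times the determinant of $\gamma(s)$ with row $i$ replaced by $v$. Since $f$ is affine in $v$, for every $s$ some unit vector $v$ has $f(s,v)>1/4$. By compactness, there are $0=s_0<\dots<s_l=1$ and unit vectors $v_1,\dots,v_l$ with $f(s,v_a)>1/4$ on $[s_{a-1},s_a]$. Let $v_0$ and $v_{l+1}$ be row $i$ of $\gamma(0)$ and $\gamma(1)$.

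Form a new path as follows. At each time $s_a$, pause the other rows and slide row $i$ along the segment from $v_a$ to $v_{a+1}$. Between $s_a$ and $s_{a+1}$, keep row $i$ at $v_{a+1}$ and let the other rows follow $\gamma$. This path stays in $\Omega$ and has the same endpoints. Row $i$ now always has at most two non-zero entries, and the other rows take only values they took before. After treating each row in turn, we may assume that every row of every $\gamma(s)$ has at most two non-zero entries.

Next, for a matrix $R$ on this path, the weight $\prod_iR_{i\tau(i)}$ is maximized by a unique permutation $\tau$. The maximum is positive because $\det R\ne0$. Suppose there are two maximizers. After permuting columns, they are the identity and some $\tau$ that has a cycle on a set $A$ of size $\ell\ge2$. For $i\in A$, the non-zero entries of row $i$ are $R_{ii}=a_i$ and $R_{i\tau(i)}=1-a_i$. Exchanging the two maximizers on $A$ gives permutations again, so maximality forces

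$$\prod_{i\in A}a_i=\prod_{i\in A}(1-a_i)=:w .$$

Thus $w^2=\prod_{i\in A}a_i(1-a_i)\le4^{-\ell}$. The matrix $R$ is block triangular with respect to $A$. The complementary diagonal block is non-negative with row sums at most 1, so its determinant has absolute value at most 1. Hence

$$|\det R|\le|w+(-1)^{\ell-1}w| .$$

The right side is 0 for even $\ell$, and at most $2^{1-\ell}\le1/4$ for odd $\ell$. This contradicts $R\in\Omega$.

Being unique, the maximizer is locally constant along $\gamma$, hence constant. At a permutation matrix it is that permutation. So $\gamma(0)=\gamma(1)$. q.e.d.

I prove Theorem 2 next, since Theorem 1 follows from it.

**Proof of Theorem 2:** Write $P\sim Q$ for $\eta(P)=\eta(Q)$. This equivalence relation is preserved under limits. By Compositionality, it is also preserved under multiplication on either side by a stochastic matrix.

The real matrices with row sums 1 form an affine space of dimension $n(n-1)$, in which $\mathcal S^\circ$ is open. Such a matrix acts by $u+v\mapsto u+vL+b$ for $v\in V$, where $L$ is a linear map of $V$ and $b\in V$. Write it as $(L,b)$. Then $\Delta$ is the matrix of $L$, and

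$$(L,b)(L',b')=(LL',\,bL'+b').$$

The matrices with row sums 0 form a Lie algebra $\mathfrak g$. Writing $X=(A,c)$, where $A$ is the restriction of $X$ to $V$ and $c=uX$, we have

$$[(A,c),(A',c')]=([A,A'],\,cA'-c'A). \tag{2}$$

Put $\mathfrak t=\{(0,c):c\in V\}$. Let $J=(0,0)\in\mathcal S^\circ$ be the matrix with all rows equal to $u$, and let $D(\lambda)=\lambda I+(1-\lambda)J=(\lambda\,\mathrm{Id},0)$. For $P\in\mathcal S_n$ and $0\le\lambda<1$, the matrix $PD(\lambda)=\lambda P+(1-\lambda)J$ lies in $\mathcal S^\circ$.

*Step 1: Directions in which $\eta$ is constant.* Let $\mathfrak h$ be the set of $X\in\mathfrak g$ with the following property: $Re^{sX}\sim R$ whenever $Re^{s'X}\in\mathcal S^\circ$ for all $s'$ between $0$ and $s$, inclusive. It is closed under multiplication by real scalars.

Call a sequence $g_j\to I$ of matrices with row sums 1 *silent* if, for every compact $Z\subset\mathcal S^\circ$ and all sufficiently large $j$, we have $Rg_j\sim R$ for every $R\in Z$. A termwise product of silent sequences is silent, because $Zg_j$ eventually lies in a fixed compact subset of $\mathcal S^\circ$. If $X_j\in\mathfrak h$ and $X_j\to0$, then $e^{X_j}$ is silent. Conversely:

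$(*)$ *If $g_j$ is silent, $0<\varepsilon_j\to0$ and $(g_j-I)/\varepsilon_j\to X$, then $X\in\mathfrak h$.*

Indeed, taking logarithms gives $g_j=e^{\varepsilon_jX_j}$ with $X_j\to X$. Suppose $s>0$ and the arc $Re^{s'X}$, $0\le s'\le s$, lies in $\mathcal S^\circ$. Let $Z\subset\mathcal S^\circ$ be a compact neighborhood of it. For large $j$, all the matrices $Rg_j^l$ with $0\le l\le s/\varepsilon_j$ lie in $Z$. Hence $R\sim Rg_j^{\lfloor s/\varepsilon_j\rfloor}$, and the right side tends to $Re^{sX}$. For $s<0$, start from the other end of the arc.

*Step 2: $\mathfrak h$ is an ideal.* For $X,X'\in\mathfrak h$, apply $(*)$ to $e^{X/j}e^{X'/j}$. This gives $X+X'\in\mathfrak h$, so $\mathfrak h$ is a subspace.

Let $X\in\mathfrak h$ and $Y=B-I$ with $B\in\mathcal S^\circ$. For $\varepsilon>0$, the matrix $e^{\varepsilon Y}=e^{-\varepsilon}\sum_l\varepsilon^lB^l/l!$ lies in $\mathcal S^\circ$. For $R$ in a compact subset of $\mathcal S^\circ$ and uniformly small $\varepsilon$, the definition of $\mathfrak h$ gives

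$$Re^{\varepsilon X}e^{-\varepsilon Y}e^{-\varepsilon X}\sim Re^{\varepsilon X}e^{-\varepsilon Y}.$$

Multiplying on the right by $e^{\varepsilon Y}$, we obtain

$$Re^{\varepsilon X}e^{-\varepsilon Y}e^{-\varepsilon X}e^{\varepsilon Y}\sim Re^{\varepsilon X}\sim R.$$

The product of the four exponentials is $I-\varepsilon^2[X,Y]+O(\varepsilon^3)$. So $[X,Y]\in\mathfrak h$ by $(*)$. The matrices $Y$ of this form span $\mathfrak g$, so $\mathfrak h$ is an ideal.

Suppose $\mathfrak h\ne0$. Then it contains a non-zero element of $\mathfrak t$: if $(A,c)\in\mathfrak h$ and $A\ne0$, take its bracket with a suitable $(0,c')$ in (2). Brackets of that element with the elements $(A',0)$ give all of $\mathfrak t$. The quotient $\mathfrak h/\mathfrak t$ is an ideal of $\mathfrak{gl}(V)$, so it is zero, the scalars, $\mathfrak{sl}(V)$ or $\mathfrak{gl}(V)$.

Moreover, $\mathfrak t\subseteq\mathfrak h$ implies that $\eta$ depends only on $L$. In $\mathcal S^\circ$ this follows from convexity and $(L,b)e^{s(0,c)}=(L,b+sc)$. For arbitrary $P,Q$ with the same $L$, we then have $PD(\lambda)\sim QD(\lambda)$, and we let $\lambda\to1$.

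*Step 3: The cases.* Suppose $P_j\sim Q_j$ and both sequences tend to $I$. Then $g_j=P_j^{-1}Q_j$ is silent. For if $R$ ranges over a compact subset of $\mathcal S^\circ$ and $j$ is large, then $RP_j^{-1}\in\mathcal S^\circ$, and

$$R=(RP_j^{-1})P_j\sim(RP_j^{-1})Q_j=Rg_j.$$

*Case $\mathfrak h=0$.* If $\eta$ were injective on no neighborhood of $I$, we could choose $g_j\ne I$. A subsequence of $(g_j-I)/\|g_j-I\|$ would then converge to a non-zero element of $\mathfrak h$, by $(*)$. So $\eta$ is injective near $I$. Every neighborhood of $I$ contains a non-empty open subset of $\mathcal S^\circ$, so invariance of domain gives (a).

*Case $\mathfrak h=\mathfrak t$ and $n\ge3$.* If $\eta$ determined $L$ on no neighborhood of $I$, we could choose $g_j=(L_j,b_j)$ with $L_j\ne\mathrm{Id}$. The sequence $g_je^{(0,-b_j)}=(L_j,0)$ is also silent. As before, $(*)$ would give a non-zero $(A,0)\in\mathfrak h$, a contradiction. So $\eta$ determines $L$ near $I$. Fixing $b$ and varying $L$ around a point of $\mathcal S^\circ$ near $I$ gives $k\ge m^2$. This is (b).

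*Case $(\mathrm{Id},0)\in\mathfrak h$.* Here $e^{-s(\mathrm{Id},0)}=D(e^{-s})$, so every $R\in\mathcal S^\circ$ satisfies $R\sim RD(e^{-s})$ for $s\ge0$. Letting $s\to\infty$ gives $R\sim J$. Thus $\eta$ is constant, which is (c) with $t=1$.

In the only remaining case, $\mathfrak h$ consists of all elements of $\mathfrak g$ with trace zero. This includes $\mathfrak h=\mathfrak t$ for $n=2$. We assume this case in Steps 4 and 5.

*Step 4: Reduction to weakened permutations.* Let $R\in\mathcal S^\circ$ be invertible. Every sufficiently close $R'$ with the same determinant is $Re^X$, where $X=\log(R^{-1}R')\in\mathfrak g$ is small and has trace zero. Thus $R'\sim R$. Consequently $\eta$ is constant along every path in $\mathcal S^\circ$ on which the determinant is constant and non-zero.

For a permutation $\sigma$ and $0\le r\le1$, put $\sigma^{(r)}=\sigma D(r^{1/m})$. Permutations commute with $D(\lambda)$, so

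$$\sigma^{(r)}\tau^{(s)}=(\sigma\tau)^{(rs)},\qquad|\det\sigma^{(r)}|=r,\qquad\sigma^{(0)}=J.$$

Let $r=|\det P|>0$, and let $\gamma$ be a path from $P$ to a matching $\sigma$ on which $|\det|\ge r$. For $0<r'<r$, the path

$$s\mapsto\gamma(s)\,D\big((r'/|\det\gamma(s)|)^{1/m}\big)$$

lies in $\mathcal S^\circ$ and has constant determinant $\pm r'$. So its endpoints are equivalent. Letting $r'\to r$ yields

$$P\sim\sigma^{(|\det P|)}\quad\text{for every matching $\sigma$ of $P$}. \tag{3}$$

Invertible matrices are dense in $\mathcal S_n$. Taking limits in (3) therefore gives $P\sim J$ for every singular $P$.

*Step 5: Ties among weakened permutations.* Multiplication by permutations shows that $\sigma^{(r)}\sim J$ if and only if $I^{(r)}\sim J$. The set of such $r$ is closed and contains 0. Multiplication by the matrices $I^{(s)}$ shows that it is an interval $[0,t]$.

Suppose $\sigma^{(r)}\sim\tau^{(s)}$ with $s<r$. Then $I^{(r)}\sim I^{(r)}W$, where $W=(\sigma^{-1}\tau)^{(s/r)}$. By induction, $I^{(r)}\sim I^{(r)}W^l$ for all $l$, and the right side tends to $J$. So $r\le t$. In other words,

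$$\sigma^{(r)}\sim\tau^{(s)}\ \text{ and }\ \max(r,s)>t\quad\Longrightarrow\quad r=s. \tag{4}$$

For $r>t$, let $N_r=\{\sigma:\sigma^{(r)}\sim I^{(r)}\}$. The relation $\sigma^{(r)}\sim\tau^{(r)}$ on $\mathrm{Sym}(n)$ is invariant under left and right multiplication. Hence $N_r$ is a normal subgroup, and the relation is congruence modulo $N_r$.

Multiplying by $I^{(s/r)}$ gives $N_r\subseteq N_s$ for $t<s<r$. With continuity, this yields the first part of (1). If $r\le1/4$, every even permutation is a matching of $I^{(r)}$, so (3) yields the second part. Together with (3) and (4), this proves (c).

*Step 6: The converse.* Let data satisfying (1) be given. The groups $N_r$ form a finite chain. We can therefore list the permutations as $\sigma_1,\dots,\sigma_{n!}$ so that each coset of each $N_r$ occupies consecutive places. Let $r_i$ be the largest $r>t$ with $\sigma_i^{-1}\sigma_{i+1}\in N_r$, or $t$ if there is none. By (1), the largest value exists whenever there is any. Put

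$$y_j(r)=\sum_{i<j}\max(r-r_i,0).$$

These functions vanish on $[0,t]$. For $r>t$, we have $y_j(r)=y_l(r)$ exactly when $\sigma_j$ and $\sigma_l$ agree modulo $N_r$.

If $r=|\det P|>0$ and $\sigma_j$ is a matching of $P$, define

$$\eta(P)=\big(\max(r-t,0),\,y_j(r)\big).$$

For singular $P$, put $\eta(P)=(0,0)$. By Proposition 1 and (1), $\eta$ is well defined, and it has the required ties.

It is continuous at singular matrices because each $y_j$ is continuous and vanishes at 0. If $P$ is invertible, every matching of a sufficiently close matrix is also a matching of $P$, by Proposition 1. So $\eta$ is continuous there too.

Finally, if $\sigma$ and $\tau$ are matchings of $P$ and $Q$, then multiplying the two paths shows that $\sigma\tau$ is a matching of $PQ$. Let $r=|\det P|$ and $s=|\det Q|$. The values $\eta(P)$ and $\eta(Q)$ determine whether $rs\le t$, in which case $\eta(PQ)=(0,0)$. Otherwise they determine $r$, $s$, $\sigma N_r$ and $\tau N_s$. Since $N_{rs}$ is normal and contains $N_r$ and $N_s$, they determine $\sigma\tau N_{rs}$, and hence $\eta(PQ)$. q.e.d.

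**Proof of Theorem 1:** The stated measures are continuous. They are compositional because the determinant is multiplicative and has absolute value at most 1.

Conversely, apply Theorem 2 with $k=1$. Cases (a) and (b) are impossible, so $\eta$ is of determinant type, and $t<1$ because $\eta$ is non-constant. By (4), each function

$$a_\sigma(r)=\eta(\sigma^{(r)})-\eta(J)\qquad(t\le r<1)$$

is injective. It is continuous and vanishes at $t$, so it is strictly monotone and has a fixed sign for $r>t$.

Suppose $a_\sigma$ and $a_\tau$ have the same sign, with $\sup|a_\sigma|\le\sup|a_\tau|$. Then each value $a_\sigma(r)$ with $r>t$ equals some $a_\tau(s)$, and (4) gives $s=r$. So $a_\sigma=a_\tau$.

There are thus at most two distinct functions $a_\sigma$, and if there are two, their signs are opposite. Hence $N_r$ does not depend on $r$ and has index at most 2, so it is $\mathrm{Sym}(n)$ or $\mathrm{Alt}(n)$. By (3) and continuity, the first possibility gives the unsigned form. In the second, the two functions $a_\sigma$ join to give a strictly monotone $\psi$, and we obtain the signed form.

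Transitivity clearly holds if $t=0$. If $t>0$, it fails for two links with determinant $\sqrt t$.

Now suppose $\eta$ is defined only on $\mathcal S^\circ$. Steps 1–3 of the proof of Theorem 2 apply with $P_j,Q_j\in\mathcal S^\circ$, omitting the extensions to the boundary, because all the multipliers used there lie in $\mathcal S^\circ$. So $\mathfrak h$ again consists of the elements of trace zero. For $P\in\mathcal S^\circ$ we have $|\det P|<1$, so both sides of (3) lie in $\mathcal S^\circ$ and Step 4 applies. Multiplication by a permutation $\sigma$ preserves $\sim$ on $\mathcal S^\circ$, as we see by multiplying by $\sigma^{(s)}$ and letting $s\to1$. Step 5 and the argument above therefore apply with $r<1$ throughout. q.e.d.

**Proof of Corollary 1:** The stated measures satisfy the three conditions, with $g(x,y)=[x-y]_t$. Conversely, write $\eta=f(p(\mathrm C),x,y)$.

We first show that $f$ does not depend on its first argument. Sprenger (2016) uses a collider for this step. But two independent, unconfounded causes with the same $x\neq y$ must have equal base rates, so I use a different model.

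Take arrows $C_1\to C_2$, $C_1\to E$ and $C_2\to E$. Let $0<s<1$ and $0<y<1$, and put $p(\mathrm C_1)=s$, $p(\mathrm C_2|\mathrm C_1)=1$ and $p(\mathrm C_2|\neg\mathrm C_1)=\varepsilon$. Let $q_{ij}$ be the probability of E when $\mathrm C_1,\mathrm C_2$ have truth values $i,j$, and set

$$q_{11}=q_{01}=x,\qquad q_{00}=\frac{y-\varepsilon x}{1-\varepsilon},\qquad q_{10}=\frac{y-(1-s)q_{00}}{s}.$$

These are probabilities for small $\varepsilon$, uniformly for $s$ bounded away from 0. Both causes have the interventional probabilities $x$ and $y$. Difference-Making therefore gives

$$f(s,x,y)=f(s+(1-s)\varepsilon,x,y).$$

So $f(\cdot,x,y)$ is locally constant, hence constant, on $(0,1)$. By continuity, Mechanism Formality holds everywhere, and Theorem 1 is available.

Next take the deterministic chain with $\mathrm C_2=\neg\mathrm C_1$ and $\mathrm E=\neg\mathrm C_2$. Since $g(1,0)>g(0,1)$, we get $\eta(\mathrm C_1,\mathrm E)>\eta(\mathrm C_2,\mathrm E)$. So $\eta$ is non-constant and has the signed form, with $\psi$ increasing. It is ordinally equivalent to $\eta_d$ exactly when $t=0$, that is, exactly when Transitivity holds.

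Under Multiplicativity, $\psi(0)=\psi(0)\eta(P)$ for all $P$, so $\psi(0)=0$. Hence Transitivity holds and $t=0$. Then $\psi$ is continuous, strictly increasing and multiplicative on $[-1,1]$. Cauchy's equation gives $\psi(d)=d^\alpha$ on $[0,1]$, and $\psi(-1)^2=1$ gives $\psi(-1)=-1$. This is the stated form, which is clearly multiplicative. q.e.d.

**Proof of Theorem 3:** The function $\eta_h$ multiplies along chains and vanishes on idle links. So the stated measures satisfy the four conditions.

For the converse, subtract a constant so that idle links have strength 0. Consider triples $x=(\pi,\rho,L)$, where $\pi,\rho$ are positive distributions and $L$ is a linear map of $V$. A triple determines the matrix $P$ with rows $\rho+(e_i-\pi)L$, for which $\pi P=\rho$ and $\det P=\det L$. Call the triple a *link* if $P$ is stochastic, and *invertible* if $L$ is. The links correspond exactly to the pairs in the domain of $\eta$. Chains are given by

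$$(\pi,\rho,L)(\rho,\rho',L')=(\pi,\rho',LL').$$

Write $\lambda x=(\pi,\rho,\lambda L)$ and $1_\pi=(\pi,\pi,\mathrm{Id})$. If $a$ is a link, so is $\lambda a$ for $0\le\lambda\le1$, and $0a$ is idle. For any triple $x$, the triple $\lambda x$ is a link for small $\lambda$, locally uniformly in $x$.

*Step 1: Invertible links have non-zero strength.* A chain that contains a link $a$ of strength 0 has strength 0. Indeed, replacing $a$ by $0a$ leaves its strength unchanged and makes it idle.

Some link has non-zero strength, so $\eta(1_{\pi_0})\ne0$ for its initial base rate $\pi_0$. By continuity, $\eta(\lambda1_{\pi_0})\neq0$ for $\lambda$ near 1. By Transitivity, this holds for all $0<\lambda\le1$. Any invertible link $a=(\pi,\rho,L)$ occurs, for small $\varepsilon$, in the chain

$$(\pi_0,\pi,\varepsilon\,\mathrm{Id})\;a\;(\rho,\pi_0,\varepsilon L^{-1})=\varepsilon^21_{\pi_0}.$$

So $\eta(a)\ne0$.

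For an invertible link $a$, the function $\lambda\mapsto\eta(\lambda a)$ is injective on $[0,1]$, and hence strictly monotone. Otherwise $\eta(\lambda a)=\eta(c\lambda a)$ for some $\lambda>0$ and $0\le c<1$. Composing repeatedly with $c1_\rho$ would give $\eta(\lambda a)=\eta(c^l\lambda a)\to0$, a contradiction.

Every invertible triple $x$ therefore has a *sign*, namely that of $\eta(\lambda x)$ for small $\lambda>0$. The sign is locally constant, so it is constant on the connected set of triples with $\det L>0$. Replacing $\eta$ by $-\eta$ if necessary, assume that it is positive there.

*Step 2: The function $\varphi_\pi(\lambda)=\eta(\lambda1_\pi)$ does not depend on $\pi$.* Suppose $\varphi_\pi(1)\le\varphi_\rho(1)$. Given $\lambda\in[0,1]$, choose $\lambda'$ with $\varphi_\pi(\lambda)=\varphi_\rho(\lambda')$. For small $\varepsilon>0$, the link $a=(\pi,\rho,\varepsilon\,\mathrm{Id})$ has strength $\varphi_\rho(\mu)$ for some $\mu>0$. Since $(\lambda1_\pi)a=a(\lambda1_\rho)$,

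$$\varphi_\rho(\lambda'\mu)=F\big(\varphi_\pi(\lambda),\eta(a)\big)=F\big(\eta(a),\varphi_\rho(\lambda)\big)=\varphi_\rho(\mu\lambda).$$

Hence $\lambda'=\lambda$. Call the common function $\varphi$. Then $\eta(\lambda a)=F(\varphi(\lambda),\eta(a))$ for every link $a$. So for links $a,b$,

$$\eta(a)=\eta(b)\quad\Longrightarrow\quad\eta(\lambda a)=\eta(\lambda b)\quad(0\le\lambda\le1). \tag{5}$$

*Step 3: Extending ties to triples.* For invertible triples, write $x\approx y$ if $\eta(\lambda x)=\eta(\lambda y)$ for all small $\lambda>0$. This equivalence relation respects composition, because $(\lambda x)(\lambda y)=\lambda^2xy$.

If $x$ and $y$ have the same sign, there is exactly one $c>0$ with $x\approx cy$. For existence, use the intermediate value theorem to find small $\lambda,\mu>0$ with $\eta(\lambda x)=\eta(\mu y)$, and apply (5). Uniqueness follows from strict monotonicity.

For invertible links, $a\approx b$ is equivalent to $\eta(a)=\eta(b)$. One direction is (5). For the other, let $a\approx b$ and, say, $|\eta(a)|\le|\eta(b)|$. The signs agree, so $\eta(a)=\eta(cb)$ for some $0<c\le1$. Then $a\approx cb$, and uniqueness gives $c=1$.

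*Step 4: Identifying the ties.* The invertible triples $(u,u,L)$ form the group $GL(V)$. On it, $\approx$ is congruence modulo a normal subgroup $H$. By Step 3, each $L$ with positive determinant is congruent to exactly one positive scalar. So commutators of such maps lie in $H$, and $SL(V)\subseteq H$.

If $L\in H$ and $\det L=c^m$ with $c>0$, it follows that $c\,\mathrm{Id}\in H$, so $c=1$. Thus $\det H$ is $\{1\}$ or $\{1,-1\}$. On $GL(V)$, the relation $\approx$ is accordingly equality of $\det$ or equality of $|\det|$.

Define $w(\pi)>0$ by $(\pi,u,\mathrm{Id})\approx w(\pi)1_u$. Locally,

$$w(\pi)=\varphi^{-1}\big(\eta(\pi,u,\varepsilon\,\mathrm{Id})\big)/\varepsilon$$

for a fixed small $\varepsilon$, so $w$ is continuous. Since $(u,\pi,\mathrm{Id})(\pi,u,\mathrm{Id})=1_u$, Step 3 gives $(u,\pi,\mathrm{Id})\approx w(\pi)^{-1}1_u$. Therefore

$$(\pi,\rho,L)=(\pi,u,\mathrm{Id})(u,u,L)(u,\rho,\mathrm{Id})\approx\Big(u,u,\frac{w(\pi)}{w(\rho)}L\Big).$$

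Put $h=w^m$, and let $\delta$ be $\eta_h$ or $|\eta_h|$ according to the two cases. We have shown that invertible links have equal strength if and only if they have equal $\delta$.

*Step 5: The scale.* Define $\psi(\delta(a))=\eta(a)$ for invertible links $a$, and $\psi(0)=0$. By Steps 1 and 4, $\psi$ is well defined and injective. Since $\delta(\lambda a)=\lambda^m\delta(a)$, its domain is an interval containing 0. The identity $\psi(\lambda^m\delta(a))=\eta(\lambda a)$ shows that it is continuous, hence strictly monotone. Invertible links are dense, so $\eta=\psi(\delta)$ on all links. q.e.d.

**Proof of Theorem 4:** (i) Apply Theorem 2 to $\eta_{2,2}$. Either (a) holds, or (c) holds with $t<1$. In both cases, $\eta_{2,2}$ determines the determinant on some neighborhood $U$ of the $2\times2$ identity matrix.

Choose stochastic matrices $A_0,P_0,B_0$ of sizes $2\times a$, $a\times b$ and $b\times2$, each with $e_1,e_2$ as its first two rows. Their product is the identity. Choose neighborhoods of the three matrices so small that $APB\in U$ throughout.

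Suppose $P$ and $P'$ lie in the neighborhood of $P_0$ and $\eta_{a,b}(P)=\eta_{a,b}(P')$. Compositionality gives $\det(APB)=\det(AP'B)$, that is,

$$\Delta(A)\big(\Delta(P)-\Delta(P')\big)\Delta(B)=0,$$

for all $A,B$ in the other two neighborhoods. The vectors $\Delta(A)$ and $\Delta(B)$ range over sets with non-empty interior in $\mathbb R^{a-1}$ and $\mathbb R^{b-1}$. Hence $\Delta(P)=\Delta(P')$.

Take a positive matrix close to $P_0$, fix its last row and vary the others slightly. On this open set of dimension $(a-1)(b-1)$, the map $\eta_{a,b}$ is injective. Invariance of domain gives the bound.

(ii) Choose $n$ with $n(n-1)>k$, and identify the state space with $\{1,\dots,n\}\times\mathbb R$ by a Borel isomorphism. For $P\in\mathcal S_n$, let $\widehat P$ be the kernel that changes the first coordinate according to $P$ and keeps the second. It is a mixture of the deterministic kernels given by the maps $f:\{1,\dots,n\}\to\{1,\dots,n\}$, with weights $\prod_iP_{if(i)}$. Also $\widehat{PQ}=\widehat P\widehat Q$.

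Thus $P\mapsto\eta(\widehat P)$ is continuous and compositional. Case (a) of Theorem 2 is excluded, and in the other two cases all idle matrices have the same value. In particular $\eta(\widehat P_1)=\eta(\widehat P_2)$, where every row of $P_i$ is $e_i$.

Let $A$ be the deterministic kernel $x\mapsto(1,x)$. Let $B$ send $(1,x)$ to $x$, and $(i,x)$ to $0$ for $i\ge2$. Then $A\widehat P_1B$ is the identity kernel, while $A\widehat P_2B$ is the kernel $O$ that sends everything to 0. By Compositionality, these two kernels have the same value. Preceding both by an arbitrary kernel $K$ gives $\eta(K)=\eta(KO)=\eta(O)$. q.e.d.
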